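\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof:}\ }{\hfill$\bullet$\par\medskip}
\newcommand{\Id}{I\!d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\sk}{\mathsf{K}}
\newcommand{\Kt}{\widetilde K}

\title{A sharp GMRES convergence factor for reciprocal radiative transfer with positive semidefinite scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how unpreconditioned GMRES for the radiative transfer system $(\Id-\Lambda\Sigma)\mathbf I=\mathbf b$ depends on the medium. We assume that the discrete transfer operator $\Lambda$ is dissipative and reciprocal, and that the scattering operator $\Sigma$ is positive semidefinite and reciprocal. Let $c<1$ and $g\le c$ bound $\Sigma$ on the fields that are, respectively, even and odd under ray reversal. Although the spectrum can be complex, the residuals satisfy, in the opacity-weighted norm,
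\[
\|\res_{k+2}\|\le 6\rho^k\|\res_0\|,\qquad
\rho=\frac{1-\sqrt{(1-c)(1-g)}}{1+\sqrt{(1-c)(1-g)}},
\]
for every geometry, opacity and grid. No smaller $\rho$ is possible. The reason is that, after a symmetric scaling, the powers of $\Lambda\Sigma$ are compressions of the powers of a single $2\times2$ symbol, that of the homogeneous two-stream atmosphere. For fixed $g<1$, and also when $c=1$, we deduce that $O((1-\lambda_{\max})^{-1/2})$ iterations per digit suffice, where $\lambda_{\max}<1$ is the spectral radius of source iteration. In a static medium, dipole scattering with angle-dependent partial frequency redistribution admits $g=2c/5$. In a moving medium, coherent scattering breaks reciprocity, and we show that the square-root gain can then be lost.
\end{abstract}

\section{Introduction}
Radiative transfer (RT) with scattering is simulated, in stellar atmospheres as in reactor cores, by alternating two operations. A transfer operator $\Lambda$ carries a source along the rays, and a scattering operator $\Sigma$ turns the resulting intensity into a new source. The self-consistent intensity solves
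\begin{equation}\label{eq:sys}
(\Id-\Lambda\Sigma)\mathbf I=\mathbf b .
\end{equation}
Plain alternation, known as source iteration, contracts with a factor bounded by the largest scattering albedo $c$. It is slow in thick media with $c\approx1$, and Krylov methods are a common replacement \cite{AL}.

Benedusi, Riva, Belluzzi and Serra-Capizzano \cite{BRBS} relate the robustness of unpreconditioned Krylov methods under grid refinement to the clustering of the spectrum of \eqref{eq:sys} at one. Their analysis concerns a fixed medium. They expect robustness with respect to the physical parameters as well, and leave this question open, together with the role of the geometry. They also report eigenvalues with small imaginary parts. These two remarks are connected. On a real spectrum in $[1-c,1]$, a Krylov method needs about $(1-c)^{-1/2}$ steps per digit. On the disk with the same diameter it needs about $(1-c)^{-1}$, like source iteration. We therefore ask: \emph{how much can the complex eigenvalues of $\Lambda\Sigma$ cost, and which atmosphere is the worst one for GMRES?}

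For isotropic scattering the problem can be made self-adjoint, and conjugate gradient theory applies \cite{FM,BGSS}. For anisotropic scattering, ray reversal only gives symmetry in an indefinite inner product \cite{SS}, or equivalently a saddle point structure \cite{ES}. The best medium-independent estimate we know for residual minimization on \eqref{eq:sys} in this case is the factor $c$ of Bardin and Schlottbom \cite{BS}. D\"olz, Palii and Schlottbom \cite{DPS} obtain a positive definite problem with condition number at most $(1-c)^{-1}$. They do so by passing to the even-parity equations, where each step requires an inner solve with the odd part of the collision operator. Recently, Schlottbom \cite{Sch} proved that the infinite homogeneous medium is the worst case for a different method, diffusion synthetic acceleration, assuming isotropic scattering and constant extinction.

Here we keep the system \eqref{eq:sys} as it is. We assume dissipativity, reciprocity and positive semidefinite scattering (Definition~\ref{def:class}), and we measure anisotropy by a bound $g$ for $\Sigma$ on odd fields. Under these assumptions, the worst case is Schuster's two-stream atmosphere \cite{Schuster}, for every polynomial and with constant one (Theorem~\ref{th:dil}). This yields the exact worst-case convergence factor of GMRES (Theorems~\ref{th:up} and~\ref{th:low}). It replaces the count $(1-c)^{-1}$ by $[(1-c)(1-g)]^{-1/2}$. Thus the robustness expected in \cite{BRBS} holds with respect to geometry and opacity, and fails with respect to the albedo by a known amount. For $g<1$, the albedo can be replaced by the actual spectral radius of source iteration, up to constants depending on $g$ (Theorem~\ref{th:sqrt}). Neither compactness nor clustering is used.

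Several ingredients are borrowed. The eigenvalue enclosure in Theorem~\ref{th:dil} follows from known bounds for saddle point matrices \cite{BeSi,Tretter}; the new part is the norm inequality. It extends von Neumann's inequality, which is the limit case $g=c$, and is proved by a dilation in the spirit of Sz.-Nagy \cite{SzNF}. Bounding Faber-type polynomials of a matrix through positivity follows Beckermann \cite{Beck}. The lower bound adapts the Bernstein--Walsh argument, cf.\ \cite{DTT}.

Section~\ref{sec:model} introduces the model and the assumptions, and Section~\ref{sec:disc} verifies them for several discretizations. Section~\ref{sec:spec} contains the tools and the main results. Section~\ref{sec:ex} treats specific scattering kernels and moving media, and Section~\ref{sec:concl} concludes.

\section{Model}\label{sec:model}
Let $D$ be a bounded convex domain, or an interval in the plane-parallel case. A ray is a pair $\bm r=(\bm\Omega,\nu)$ of a direction and a frequency, and $\mathrm d\bm r=\mathrm d\bm\Omega\,\mathrm d\nu/4\pi$. The intensity $I$ and the source function $S$ satisfy
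\begin{equation}\label{eq:RT}
\bm\Omega\cdot\nabla I=\chi\,(S-I),\qquad
S=\frac{\sigma}{\chi}\int\Phi(\bm x,\bm r,\bm r')I(\bm x,\bm r')\,\mathrm d\bm r'+\frac{\varepsilon_t}{\chi},
\end{equation}
with given incoming radiation. The extinction is $\chi=(\kappa+\sigma)\phi>0$, where $\kappa(\bm x)$ and $\sigma(\bm x)$ describe absorption and scattering and $\phi(\bm x,\bm r)$ is the absorption profile. The kernel $\Phi\ge0$ is symmetric in $(\bm r,\bm r')$ and satisfies $\int\Phi\,\mathrm d\bm r'\le\phi$. We write $I=\Lambda S$ for the solution of the first equation with no incoming radiation, and $\Sigma I$ for the integral term in the second. Boundary data and the thermal emission $\varepsilon_t$ only affect $\mathbf b$.

We use the opacity-weighted inner product
\begin{equation}\label{eq:ip}
\langle u,v\rangle=\iint\chi\,u\,\overline v\,\mathrm d\bm r\,\mathrm d\bm x .
\end{equation}
Norms, adjoints and operator inequalities refer to it, or to its discrete version, and $\re A=(A+A^*)/2$. The reverse of a ray is $\check{\bm r}=(-\bm\Omega,\nu)$, and $(Ru)(\bm x,\bm r)=u(\bm x,\check{\bm r})$. The medium is \emph{reciprocal} if $\chi(\bm x,\check{\bm r})=\chi(\bm x,\bm r)$ and $\Phi(\bm x,\check{\bm r},\check{\bm r}')=\Phi(\bm x,\bm r,\bm r')$. This holds in a static medium whose kernel depends on the directions through $\bm\Omega\cdot\bm\Omega'$.

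\begin{definition}\label{def:class}
{\rm Let $R=R^*=R^{-1}$ act on a Hilbert space $H$, let $P_\pm=(\Id\pm R)/2$, and let $0\le g\le c\le1$ with $c>0$. A pair $(\Lambda,\Sigma)$ is \emph{of class $(c,g)$} if
\begin{itemize}
\item[(H1)] $\re\langle\Lambda u,u\rangle\ge\|\Lambda u\|^2$ for all $u\in H$ (dissipativity);
\item[(H2)] $R\Lambda R=\Lambda^*$ and $R\Sigma R=\Sigma$ (reciprocity);
\item[(H3)] $\Sigma=\Sigma^*$ and $0\le\Sigma\le\Sigma_0:=cP_++gP_-$.
\end{itemize}}
\end{definition}
Condition (H1) is equivalent to $\|2\Lambda-\Id\|\le1$ and implies $\|\Lambda\|\le1$. For invertible $\Lambda$ it reads $\re\Lambda^{-1}\ge\Id$.

For the model \eqref{eq:RT}, (H1) holds because $\re\langle S-I,I\rangle$ is half the outgoing flux of $|I|^2$. In a reciprocal medium, (H2) follows by integration by parts. If $\Phi$ is a positive semidefinite kernel, the Schur test gives (H3) with
\[
c=\sup\frac{\sigma}{\kappa+\sigma},\qquad g=\|\Sigma P_-\|.
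\]

\section{Discretization and operator assembly}\label{sec:disc}
We take rays $\bm r_j$ and weights $w_j>0$ that are invariant under reversal. For spatial cells of volume $V_i$, the discrete form of \eqref{eq:ip} has weights $V_iw_j\chi(\bm x_i,\bm r_j)$.

\subsection{Transfer operator}
Consider a characteristic crossing $n$ cells of optical thickness $\Delta\tau_i>0$. In the two senses of propagation, the implicit Euler method is
\begin{equation}\label{eq:IE}
I_i-I_{i\mp1}=\Delta\tau_i\,(S_i-I_i),\qquad i=1,\dots,n,
\end{equation}
with zero incoming value. Let $J$ be the lower shift and $Q=\operatorname{diag}(\Delta\tau_i)$. The two transfer matrices have inverses $\Id+Q^{-1}(\Id-J)$ and $\Id+Q^{-1}(\Id-J^T)$. In the inner product with weights $\Delta\tau_i$, these are adjoint to each other and have real part at least $\Id$. Hence the conditions on $\Lambda$ hold for all step sizes.

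On a uniform grid, \eqref{eq:IE} is the plane-parallel scheme of \cite{BRBS} at the interior nodes, which form a closed subsystem. On a nonuniform grid, reciprocity requires that a cell carry the same $\Delta\tau_i$ in both senses, as it does in \eqref{eq:IE}.

With long characteristics in several dimensions, $\Lambda=T_{\rm RC}\Lambda_{\rm R}T_{\rm CR}$. Here $\Lambda_{\rm R}$ collects the one-dimensional problems, and the outer factors interpolate between the cells and the characteristics. Suppose that opposite rays share their characteristics and interpolation, that $\|T_{\rm CR}\|\le1$, and that $T_{\rm RC}=T_{\rm CR}^*$. Then reciprocity is inherited, and
\begin{equation}\label{eq:compress}
\re\langle\Lambda u,u\rangle=\re\langle\Lambda_{\rm R}T_{\rm CR}u,T_{\rm CR}u\rangle\ge\|\Lambda_{\rm R}T_{\rm CR}u\|^2\ge\|\Lambda u\|^2 .
\end{equation}
An example is piecewise constant interpolation combined with track-length averaging, when the tracks reproduce the cell volumes. The same computation shows that the class $(c,g)$ is preserved by orthogonal projection of the exact operators onto any $R$-invariant subspace.

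\subsection{Scattering operator}
At the point $\bm x_i$, quadrature gives
\[
(\Sigma u)_{ij}=\frac{\sigma(\bm x_i)}{\chi(\bm x_i,\bm r_j)}\sum_lw_l\,\Phi(\bm x_i,\bm r_j,\bm r_l)\,u_{il}.
\]
The factor $\chi$ cancels in $\langle\Sigma u,v\rangle$. For a reciprocal medium with a positive semidefinite kernel, $\Sigma$ is therefore positive semidefinite and commutes with $R$. Its norm is at most its largest row sum. This does not exceed the largest albedo if the quadrature respects $\sum_lw_l\Phi\le\phi$. Both $c$ and $g$ are local quantities, which can be read off the diagonal blocks of $\Sigma$.

\subsection{Global operator}
We set $K=\Lambda\Sigma$ and $\Kt=\Sigma^{1/2}\Lambda\Sigma^{1/2}$. These matrices have the same eigenvalues, and we denote their spectral radius by $\lambda_{\max}\le c$. The GMRES residuals for \eqref{eq:sys} satisfy
\[
\|\res_k\|=\min\{\|p(K)\res_0\|:\ \deg p\le k,\ p(1)=1\}.
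\]
For every polynomial $q$ we have $Kq(K)=\Lambda\Sigma^{1/2}q(\Kt)\Sigma^{1/2}$, so that
\begin{equation}\label{eq:KKt}
\|Kq(K)\|\le\|q(\Kt)\| .
\end{equation}

\section{Spectral analysis}\label{sec:spec}
Section~\ref{sec:prelim} introduces a $2\times2$ symbol and a family of polynomials adapted to it. Section~\ref{sec:results} shows that this symbol controls every pair of class $(c,g)$. The guiding observation is that the resolvent of $\Kt$ acquires a positive real part once its even and odd components are suitably rescaled. Unless stated otherwise, $H$ is complex and finite-dimensional.

\subsection{Preliminaries}\label{sec:prelim}
We recall three classical facts. Part 1 is the Nevanlinna representation with Stieltjes inversion \cite{GT}. Part 2 is Carath\'eodory's lemma \cite{Duren}. Part 3 combines the area formula with the positivity of the Fej\'er kernel.

\begin{proposition}\label{prop:classic}
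\begin{enumerate}
\item Let $G$ be a holomorphic matrix function on $\re\omega>0$, with $\re G\ge0$ and $\omega G(\omega)\to\Id$ as $\omega\to+\infty$. There is a unique positive semidefinite matrix measure $M$ such that
\[
G(\omega)=\int_{\mathbb R}\frac{\mathrm dM(y)}{\omega+iy},\qquad M(\mathbb R)=\Id .
\]
It is the weak limit of $\pi^{-1}\re G(\epsilon-iy)\,\mathrm dy$ as $\epsilon\downarrow0$, and $M(\{0\})=\lim_{\omega\downarrow0}\omega G(\omega)$.
\item If $f=\sum f_n\zeta^n$ has positive real part in the unit disk and $f_0=1$, then $|f_n|\le2$.
\item If $f=\sum f_n\zeta^n$ is injective in the unit disk, its image has area $\pi\sum n|f_n|^2$. If $|f|\le1$ in the disk, then $|\sum_{n<k}(1-n/k)f_n\zeta^n|\le1$ for $|\zeta|\le1$.
\end{enumerate}
\end{proposition}

In the rest of this subsection, $0<g<c\le1$. We define
\[
h=\frac{2cg}{c+g},\qquad
E=\{\lambda:|\lambda-h/2|\le h/2\}\cup[h,c],\qquad
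U=\{z:\re z<1/h\}\setminus[1/c,1/h).
\]
The set $E$ is a disk with a segment attached. A point $\lambda\ne0$ lies outside $E$ exactly when $1/\lambda\in U$.

Let $\delta=1/h-1/c$. As $z$ ranges over $U$, the point $v=1/h-z$ ranges over the right half-plane slit along $(0,\delta]$, and
\[
(1-cz)(1-gz)=cg\,(v^2-\delta^2),\qquad \frac{1/c-z}{1/g-z}=\frac{v-\delta}{v+\delta}.
\]
These two functions map $U$ conformally onto $\mathbb C\setminus(-\infty,0]$ and onto the unit disk slit along $(-1,0]$. Using principal square roots, we set
\[
\omega=\sqrt{(1-cz)(1-gz)},\qquad \zeta=\frac{1-\omega}{1+\omega},\qquad
s=\sqrt{\frac{1/c-z}{1/g-z}},\qquad Z=\sqrt{c/g}\;s .
\]
Then $\omega$, $\zeta$ and $s$ map $U$ conformally onto the right half-plane, the unit disk and the right half of the unit disk, respectively. We use any of $z,\omega,\zeta$ as the independent variable. All these maps commute with complex conjugation. At $z=0$ we have $\omega=Z=1$ and $\zeta=0$. Moreover,
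\begin{equation}\label{eq:Z}
\re Z>0,\qquad 1-cz=\omega Z,\qquad 1-gz=\omega/Z .
\end{equation}
If $c<1$, then $1\in U$, and the values of $\omega$ and $\zeta$ at $z=1$ are
\begin{equation}\label{eq:rho}
\omega_1=\sqrt{(1-c)(1-g)},\qquad \rho=\rho(c,g)=\frac{1-\omega_1}{1+\omega_1}\le e^{-2\omega_1}.
\end{equation}
We use the notation \eqref{eq:rho} also for $g=0$ and $g=c$.

\begin{lemma}\label{lem:res}
Let $\re T\ge0$, $RTR=T^*$ and $L=\Sigma_0^{1/2}(\Id+T)^{-1}\Sigma_0^{1/2}$. With respect to $P_+H\oplus P_-H$ we can write, with $T_\pm\ge0$,
\[
T=\begin{bmatrix}T_+&-B^*\\B&T_-\end{bmatrix},\qquad\text{and we set}\qquad
T_Z=\begin{bmatrix}T_+/Z&-B^*\\B&ZT_-\end{bmatrix}.
\]
For $z\in U$, the matrix $G=(\omega+T_Z)^{-1}$ exists, $\re G\ge0$, and
\begin{equation}\label{eq:res}
Z\,(L^{-1}-z)^{-1}=c\,(P_++sP_-)\,G\,(P_++sP_-).
\end{equation}
\end{lemma}
\begin{proof}
the block form expresses that $RT$ is Hermitian and $\re T\ge0$. Since $\re Z>0$, we have $\re T_Z\ge0$. Thus $\omega+T_Z$ has positive definite real part, and so does its inverse. Let $Y=Z^{-1/2}P_++Z^{1/2}P_-$. By \eqref{eq:Z}, $Y(\Id+T-z\Sigma_0)Y=\omega+T_Z$, whence $(L^{-1}-z)^{-1}=\Sigma_0^{1/2}YGY\Sigma_0^{1/2}$. Finally, $Z^{1/2}Y\Sigma_0^{1/2}=\sqrt c\,(P_++sP_-)$.
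\end{proof}

\begin{definition}
{\rm Let $X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The \emph{two-stream symbol} is the matrix $L$ of Lemma~\ref{lem:res} for $H=\mathbb C^2$, $R=\operatorname{diag}(1,-1)$ and $T=iyX$:
\[
\sk(y)=\frac1{1+y^2}\begin{bmatrix}c&-iy\sqrt{cg}\\-iy\sqrt{cg}&g\end{bmatrix},\qquad y\in\mathbb R .
\]}
\end{definition}
This is the Fourier symbol of $\Kt$ for two opposite streams in an infinite homogeneous medium with $\Sigma=\Sigma_0$. Its eigenvalues are the reciprocals of the roots $z$ of
\begin{equation}\label{eq:disp}
(1-cz)(1-gz)+y^2=0 ,
\end{equation}
and these roots sum to $2/h$. As $|y|$ grows from $0$ to $y_0=\delta\sqrt{cg}$, the eigenvalues move monotonically along the real axis from $c$ and $g$ to $h$. For $|y|\ge y_0$ they trace the circle $|\lambda-h/2|=h/2$, except for the origin.

We now define polynomials $p_k$ by the expansion at $\zeta=0$
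\begin{equation}\label{eq:gen}
\frac{Z}{1-z\lambda}=\sum_{k\ge0}p_k(\lambda)\,\zeta^k .
\end{equation}
They have real coefficients, and $\deg p_k\le k$ because $z=O(\zeta)$.

\begin{lemma}\label{lem:poly}
For all $k\ge0$ and $y\in\mathbb R$ we have $\|\sk(y)\,p_k(\sk(y))\|\le6$. If $c<1$, then $p_k(1)\ge\rho^{-k}$.
\end{lemma}
\begin{proof}
since $p_0=1$, we may assume $k\ge1$. For the symbol, $G=(\omega+iyX)^{-1}$ has entries $\frac12[(\omega+iy)^{-1}\pm(\omega-iy)^{-1}]$. By \eqref{eq:res} and \eqref{eq:gen}, an entry of $\sk p_k(\sk)$ is the coefficient of $\zeta^k$ in $cf$ times the corresponding entry of $G$. Here $f=1$ in the upper left corner, $f=s$ off the diagonal, and $f=s^2$ in the lower right corner.

With the unimodular number $u=(1-iy)/(1+iy)$,
\[
\frac1{\omega+iy}=\frac1{1+iy}\cdot\frac{1+\zeta}{1-u\zeta}=\frac1{1+iy}\Big(1+(1+u)\sum_{n\ge1}u^{n-1}\zeta^n\Big).
\]
Hence the coefficient of $\zeta^k$ in $f/(\omega\pm iy)$ has modulus at most
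\[
|f_k|+2\max_{|\zeta|=1}\Big|\sum_{n<k}f_n\zeta^n\Big|
\le2+\frac2k\Big(\sum_{n<k}n|f_n|+\frac k2|f_k|\Big)
\le2+\Big(2\sum_nn|f_n|^2\Big)^{1/2}.
\]
This is Fej\'er's estimate of partial sums: we used Proposition~\ref{prop:classic}(3), and then Cauchy--Schwarz with $\sum_{n<k}n+k/4\le k^2/2$. By the area formula, the last sum equals $0$, $1/2$ and $1$ for $f=1$, $s$ and $s^2$. Therefore
\[
\|\sk p_k(\sk)\|\le c\left\|\begin{bmatrix}2&3\\3&2+\sqrt2\end{bmatrix}\right\|<6 .
\]

For the second claim, let $\lambda_0=cg/(c+g-cg)\in(0,g)$ and $\vartheta=(g-\lambda_0)/(1-\lambda_0)\in(0,1)$. We have $\omega^2-\omega_1^2=(1-\omega_1^2)(1-z)(1-\lambda_0z)$ and $\omega=Z(1-gz)$. Consequently
\[
\frac{1-\zeta^2}{(1-\rho\zeta)(1-\zeta/\rho)}=\frac{(1-\omega_1^2)\,\omega}{\omega^2-\omega_1^2}
=(1-\vartheta)\frac Z{1-z}+\vartheta\frac Z{1-\lambda_0z}.
\]
Comparing coefficients gives
\begin{equation}\label{eq:convex}
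\rho^{-k}+\rho^k=(1-\vartheta)\,p_k(1)+\vartheta\,p_k(\lambda_0).
\end{equation}
By \eqref{eq:Z}, $(1-\lambda_0z)/Z=(1-\lambda_0/c)/Z+(\lambda_0/c)\,\omega$ has positive real part, and so does its reciprocal. Proposition~\ref{prop:classic}(2) gives $p_k(\lambda_0)\le2\le\rho^{-k}+\rho^k$. Then \eqref{eq:convex} forces $p_k(1)\ge\rho^{-k}+\rho^k$.
\end{proof}

\subsection{Theoretical results}\label{sec:results}
A symbol usually describes a matrix sequence in the limit of large size. The two-stream symbol instead bounds each single matrix of the class, however heterogeneous the medium.

\begin{theorem}\label{th:dil}
Let $(\Lambda,\Sigma)$ be of class $(c,g)$ with $0<g<c\le1$. Then the eigenvalues of $\Lambda\Sigma$ lie in $E$, and for every polynomial $p$
\begin{equation}\label{eq:vN}
\|p(\Kt)\|\le\sup_{y\in\mathbb R}\|p(\sk(y))\| .
\end{equation}
If $h<c_\star\le c$ and $\lambda_{\max}\le c_\star$, the supremum may be restricted to $|y|\ge y_\star$, where $y_\star\in[0,y_0)$ is the point at which $\sk$ has the eigenvalue $c_\star$.
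\end{theorem}
\begin{proof}
\emph{Reduction.} For $0<\epsilon<1$, the matrices $(1-\epsilon)\Lambda+\epsilon\Id/2$ and $(1-\epsilon)\Sigma+\epsilon\Sigma_0$ are invertible and form a pair of class $(c,g)$. All assertions pass to the limit $\epsilon\to0$. For the last one, replace $c_\star$ by the maximum of $c_\star$ and the perturbed spectral radius, and note that the restricted supremum is continuous in $c_\star$. So we assume that $\Lambda$ and $\Sigma$ are invertible.

Then $\re\Kt^{-1}\ge\Sigma^{-1}\ge\Sigma_0^{-1}$. Hence $T=\Sigma_0^{1/2}\Kt^{-1}\Sigma_0^{1/2}-\Id$ satisfies the hypotheses of Lemma~\ref{lem:res}, with $L=\Kt$. In particular, $\Kt^{-1}-z$ is invertible for $z\in U$, which locates the eigenvalues.

\emph{Integral representation.} As $\omega\to+\infty$ we have $z\to-\infty$ and $Z\to\sqrt{c/g}$, so $\omega G\to\Id$. Let $M$ be the measure given by Proposition~\ref{prop:classic}(1). From $(T_{\overline Z})^*=RT_ZR$ we get $G(\overline\omega)^*=RG(\omega)R$. By uniqueness, $RM(A)R=M(-A)$ for every Borel set $A$. The diagonal blocks of $M$ are thus even measures and the off-diagonal blocks are odd. The even and odd parts of $(\omega+iy)^{-1}$ in $y$ are the diagonal and off-diagonal entries of $(\omega+iyX)^{-1}$. Therefore
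\[
P_aGP_b=\int\big[(\omega+iyX)^{-1}\big]_{ab}\,P_a\,\mathrm dM(y)\,P_b,\qquad a,b\in\{+,-\}.
\]
Formula \eqref{eq:res} multiplies each block by the same scalar for $\Kt$ as for $\sk(y)$. So the last identity remains true with $G$ replaced by $\Kt(\Id-z\Kt)^{-1}$ and $(\omega+iyX)^{-1}$ by $\sk(\Id-z\sk)^{-1}$. We compare Taylor coefficients at $z=0$, using $\|\sk\|\le1$, and we treat constant polynomials with $M(\mathbb R)=\Id$. The result is
\[
p(\Kt)=\sum_{a,b}\int\big[p(\sk(y))\big]_{ab}\,P_a\,\mathrm dM(y)\,P_b .
\]

\emph{Dilation.} Write $\mathrm dM=W\,\mathrm d\theta$, with $\theta=\operatorname{tr}M$ and $W(y)\ge0$. Define $\mathcal V:H\to L^2(\theta;H\oplus H)$ by
\[
(\mathcal Vu)(y)=\big(W(y)^{1/2}P_+u,\ W(y)^{1/2}P_-u\big).
\]
Since $M(\mathbb R)=\Id$, the map $\mathcal V$ is an isometry. The previous formula becomes
\begin{equation}\label{eq:dil}
p(\Kt)=\mathcal V^*\,\big(p(\sk(\cdot))\otimes\Id\big)\,\mathcal V ,
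\end{equation}
and \eqref{eq:vN} follows.

\emph{Restriction.} We may assume $c_\star<c$. For real $z\in[1/c,1/c_\star)$, the matrix $(\Kt^{-1}-z)^{-1}$ exists. Its diagonal blocks are Hermitian because $R\Kt R=\Kt^*$. Let $\omega\to-iy$ with $0<|y|<y_\star$. Then $z$ tends to an interior point of that interval, $s^2$ to a negative number, and $Z$ to a purely imaginary one. By \eqref{eq:res}, the diagonal blocks of $\re G$ tend to zero, locally uniformly in $y$. So the diagonal blocks of $M$ vanish on $0<|y|<y_\star$, and so does $\theta$.

As $\omega\downarrow0$ we have $z\to1/c$ and $Z\to0$, so \eqref{eq:res} gives $P_+M(\{0\})P_+=0$. If $\theta$ has an atom at $0$, only the second component of $\mathcal Vu$ is present there, and $p(\sk(0))$ multiplies it by $p(g)$. The point $g$ lies inside the circle traced by the eigenvalues of $\sk(y)$ for $|y|\ge y_0$. The maximum principle gives $|p(g)|\le\sup_{|y|\ge y_0}\|p(\sk(y))\|$, and \eqref{eq:dil} concludes the proof.
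\end{proof}

\begin{remark}
{\rm The set $E$ is not a spectral set for the class with any constant, in the sense of \cite{CG}, so the matrix structure of the symbol matters. Indeed, $\sk(y_0)$ is not diagonalizable and has the double eigenvalue $h$. The functions $\epsilon/(\lambda-h-\epsilon-i\epsilon)$ are bounded by one on $E$, while their derivatives at $h$ blow up as $\epsilon\downarrow0$.}
\end{remark}

\begin{theorem}\label{th:up}
Let $(\Lambda,\Sigma)$ be of class $(c,g)$ with $0\le g\le c<1$. For every initial residual and every $k\ge0$, GMRES applied to \eqref{eq:sys} satisfies
\[
\|\res_{k+2}\|\le6\,\rho(c,g)^k\,\|\res_0\| .
\]
\end{theorem}
\begin{proof}
let $0<g<c$ first. The polynomial $p(\lambda)=\lambda^2p_k(\lambda)/p_k(1)$ has degree at most $k+2$, and $p(1)=1$. By \eqref{eq:KKt}, Theorem~\ref{th:dil} and Lemma~\ref{lem:poly}, $\|p(K)\|\le6\rho^k$. The classes increase with $c$ and $g$, and $\rho$ is continuous. The cases $g=0$ and $g=c$ follow by enlarging the parameters slightly and passing to the limit.
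\end{proof}

\begin{remark}\label{rem:prac}
{\rm Restarted GMRES halves the residual in every cycle of length at least $2+1.25/\omega_1$. If GMRES is run in the Euclidean norm, the bound is multiplied by the square root of the ratio between the largest and the smallest weight.

For $0<g<c$, the polynomial $p$ above depends only on $c$, $g$ and $k$. Finite-rank projectors that commute with $R$ and tend strongly to the identity show that $\|p(K)\|\le6\rho^k$ also for a continuous pair of class $(c,g)$. Consider then any scheme, reciprocal or not, whose operators converge strongly to $K$ in the space defined by \eqref{eq:ip} and whose initial residuals converge to $\res_0$. Under refinement it satisfies $\limsup\|\res_{k+2}\|\le6\rho^k\|\res_0\|$ for each $k$.}
\end{remark}

The next result shows that Theorem~\ref{th:up} loses at most the factor $6$ and two iterations.

\begin{theorem}\label{th:low}
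Let $0\le g\le c$, $0<c<1$ and $k\ge0$. Consider homogeneous slabs with two opposite rays, the scheme \eqref{eq:IE} on $n$ cells of equal optical thickness $\Delta$, and the scattering block
$\frac12\left[\begin{smallmatrix}c+g&c-g\\c-g&c+g\end{smallmatrix}\right]$.
These problems are of class $(c,g)$, and
\[
\sup\frac{\|\res_k\|}{\|\res_0\|}\ge\rho(c,g)^k,
\]
where the supremum is over $n$, $\Delta$ and real initial residuals.
\end{theorem}
\begin{proof}
here $\Sigma=\Sigma_0$, so the class is $(c,g)$. We first treat the continuous problem on the whole line. In even and odd components its operator is $K_\infty=(\Id+X\partial_\tau)^{-1}\Sigma_0$ on $L^2(\mathbb R;\mathbb C^2)$, with Fourier symbol $(\Id+iyX)^{-1}\Sigma_0$.

For $0<g<c$, let $z(\omega)=1/h-\sqrt{\delta^2+\omega^2/(cg)}$ be the inverse of the map $\omega$. Let $z=(1-\omega^2)/c$ if $g=0$, and $z=(1-\omega)/c$ if $g=c$. In all cases $z$ extends continuously to $\re\omega\ge0$, tends to infinity with $\omega$, and has a single, simple zero at $\omega=1$. Also $z(\omega_1)=1$. Since $z(iy)$ solves \eqref{eq:disp}, the number $\lambda(y)=1/z(iy)$ is an eigenvalue of the Fourier symbol.

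Choose corresponding unit eigenvectors $e(y)$, measurable in $y$, with $e(-y)=\overline{e(y)}$. Define a real unit vector $u$ through its unitary Fourier transform:
\[
\widehat u(y)=\sqrt{\Pi(y)}\,e(y),\qquad \Pi(y)=\frac{\omega_1}{\pi(\omega_1^2+y^2)} .
\]
If $\deg p\le k$, then $\zeta^kp(1/z)$ is bounded and holomorphic for $\re\omega>0$. Its value at $\omega_1$ is the mean of its boundary values against the Poisson kernel $\Pi$. Since $|\zeta|=1$ on the boundary, Cauchy--Schwarz gives
\begin{equation}\label{eq:BW}
\|p(K_\infty)u\|^2=\int|p(\lambda(y))|^2\,\Pi(y)\,\mathrm dy\ge\rho^{2k}|p(1)|^2 .
\end{equation}
By \eqref{eq:disp}, $\lambda$ is injective on $y>0$. The integral is therefore a positive definite form on the polynomials of degree at most $k$.

Now center the slab at the origin, identify grid functions with step functions, and let $\Delta\to0$ with $n\Delta\to\infty$. The transfer matrices are triangular with entries $\Delta(1+\Delta)^{-|i-j|-1}$. They are contractions, and on smooth compactly supported data they converge to the convolutions with the one-sided exponential kernels. Hence the discrete operators $K_n$, composed with the orthogonal projector onto step functions, converge strongly to $K_\infty$. Let $u_n$ be the projection of $u$. The Gram matrix of $u_n,K_nu_n,\dots,K_n^ku_n$ converges to the positive definite matrix of the form \eqref{eq:BW}. The minimum under the constraint $p(1)=1$ then converges too, and its limit is at least $\rho^{2k}$.
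\end{proof}

In many atmospheres the albedo is close to one only in layers from which photons escape easily. The relevant quantity is then $\lambda_{\max}$ rather than $c$. Source iteration needs on the order of $(1-\lambda_{\max})^{-1}$ steps per digit, and for fixed $g<1$ GMRES needs at most a multiple of the square root of this number.

\begin{theorem}\label{th:sqrt}
Let $(\Lambda,\Sigma)$ be of class $(1,g)$ with $0<g<1$, and assume $\lambda_{\max}<1$. With $\beta=(1-g)/(1+g)$, GMRES satisfies
\[
\|\res_{k+2}\|\le30\exp\Big(-2k\sqrt{\beta\,\min\{1-\lambda_{\max},\,\beta/2\}}\Big)\|\res_0\|,\qquad k\ge0 .
\]
\end{theorem}
\begin{proof}
here $h=1-\beta$. Let $c_\star=\max\{\lambda_{\max},1-\beta/2\}$ and define $g_\star$ by $1/c_\star+1/g_\star=2/h$. Then $0<g_\star<h<c_\star<1$, and
\[
\beta_\star:=\frac{c_\star-g_\star}{c_\star+g_\star}=1-\frac h{c_\star}\ge\frac\beta2 .
\]
Let $\sk_\star$ be the symbol for the parameters $(c_\star,g_\star)$. The matrix $\sk(y_\star)$ has eigenvalues $c_\star$ and $g_\star$. For $|y|\ge y_\star$, the trace $t$ of $\sk(y)$ therefore lies in $(0,c_\star+g_\star]$, and there is $y'$ such that $\sk_\star(y')$ has trace $t$. Both matrices have determinant $th/2$.

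The traceless parts of these two matrices are
\[
N=\begin{bmatrix}\beta t/2&-ib\\-ib&-\beta t/2\end{bmatrix},\qquad
N_\star=\begin{bmatrix}\beta_\star t/2&-ib_\star\\-ib_\star&-\beta_\star t/2\end{bmatrix},
\]
with real $b$ and $b_\star$. Their norms are $\beta t/2+|b|$ and $\beta_\star t/2+|b_\star|$. From $\det N=\det N_\star$ and $\beta\le2\beta_\star$ we get $|b|\le|b_\star|+\sqrt3\,\beta_\star t/2$. Hence $\|N\|\le4\|N_\star\|$.

Let $q$ be a polynomial. Since the characteristic polynomials agree, $q(\sk(y))=a_0\Id+a_1N$ and $q(\sk_\star(y'))=a_0\Id+a_1N_\star$ with the same scalars. The adjugate of the latter matrix is $a_0\Id-a_1N_\star$, and a $2\times2$ matrix has the same norm as its adjugate. So $|a_0|$ and $\|a_1N_\star\|$ are at most $\|q(\sk_\star(y'))\|$, and
\[
\|q(\sk(y))\|\le5\,\|q(\sk_\star(y'))\| .
\]
Take $q(\lambda)=\lambda p_k(\lambda)$, with $p_k$ built from $(c_\star,g_\star)$. By \eqref{eq:KKt}, the last part of Theorem~\ref{th:dil} and Lemma~\ref{lem:poly}, we have $\|Kq(K)\|\le30$ and $q(1)\ge\rho(c_\star,g_\star)^{-k}$. The claim follows from \eqref{eq:rho} and $1-g_\star\ge\beta$.
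\end{proof}

\section{Examples}\label{sec:ex}
We now determine $g$ for the kinds of scattering discussed in \cite{BRBS}. The transfer operator is as in Section~\ref{sec:disc}, and $c$ bounds the albedo. The iteration counts below are evaluations of the bounds, not numerical experiments.

\subsection{Monochromatic and isotropic problems}
Let $\Phi=\sum_{\ell\le L}d_\ell P_\ell(\mu)P_\ell(\mu')$, where $P_\ell$ is the Legendre polynomial, $\mu$ is the direction cosine and $0\le d_\ell\le2\ell+1$. Assume that the quadrature is exact up to degree $2L$. The nonzero eigenvalues of a scattering block are the local albedo times $d_\ell/(2\ell+1)$, and the eigenvectors have the parity of $\ell$. For the coefficients used in \cite{BRBS} we can take $g=0.662\,c$. With $c=1-10^{-4}$, Theorem~\ref{th:up} guarantees a residual reduction of $10^{-6}$ within $1350$ iterations, at any optical thickness. The factor $c$ alone gives about $138\,000$.

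For isotropic scattering in a static medium, either coherent or with complete redistribution, $\Sigma$ annihilates odd fields. Then $g=0$, the spectrum is real, and $\rho$ is the classical conjugate gradient factor.

\subsection{Angle-dependent partial frequency redistribution}
The dipole phase function $\psi(t)=\frac34(1+t^2)$ is even. Thermal Doppler shifts nevertheless correlate frequency and direction, so odd fields do scatter. We use Hummer's model \cite{Hummer} in probabilistic form. Let $\bm u$ be a centered isotropic Gaussian velocity, in frequency units. Independently of $\bm u$, let $\xi$ be a Lorentzian frequency in the atomic frame. Let $\xi'=\xi$ with probability $\alpha$, and let $\xi'$ be an independent copy otherwise. Then $\Phi\,\mathrm d\nu\,\mathrm d\nu'$ is $\psi(\bm\Omega\cdot\bm\Omega')$ times the law of
\[
(\xi+\bm u\cdot\bm\Omega,\ \xi'+\bm u\cdot\bm\Omega').
\]
This is the kernel $\alpha R_{\rm II}+(1-\alpha)R_{\rm III}$, and the marginal $\phi$ is the Voigt profile. All parameters may depend on $\bm x$.

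\begin{proposition}\label{prop:PRD}
Consider this kernel in a static medium. Let the angular quadrature be positive, invariant under reversal and exact up to degree $6$ on the sphere. Let $\Phi$ and $\phi$ be averaged over arbitrary frequency cells. Then $\Sigma$ commutes with $R$ and satisfies {\rm(H3)} with $g=2c/5$.
\end{proposition}
\begin{proof}
commutation is clear. Averaging over cells restricts the quadratic forms to step functions of $\nu$, so we may keep $\nu$ continuous. Fix $\bm x$, let $w_j$ now denote the angular weights, with sum one, and set $t_{jl}=\bm\Omega_j\cdot\bm\Omega_l$.

Expand $f(\bm\Omega_j,\xi+y)=\sum_nf_n(j,\xi)H_n(y)$ in the Hermite polynomials that are orthonormal for the law of $\bm u\cdot\bm\Omega$. Mehler's identity states that $\mathbb E[H_n(\bm u\cdot\bm\Omega_j)H_m(\bm u\cdot\bm\Omega_l)]=\delta_{nm}t_{jl}^n$. The quadratic form of $\Phi$ at $f$ is thus
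\[
\sum_n\Big(\alpha\,\mathbb E\,Q_n(f_n(\cdot,\xi))+(1-\alpha)\,Q_n(\mathbb Ef_n(\cdot,\xi))\Big),\qquad
Q_n(a)=\sum_{j,l}w_jw_l\,\psi(t_{jl})\,t_{jl}^n\,a_j\overline{a_l}.
\]
With $|a|^2=\sum_jw_j|a_j|^2$, we also have $\sum_n\mathbb E|f_n|^2=\sum_jw_j\int\phi|f|^2\,\mathrm d\nu$. If $f$ is odd, so is each $f_n$. By Jensen's inequality, it suffices to show that $0\le Q_n(a)\le|a|^2$ for all $a$, and that $Q_n(a)\le\frac25|a|^2$ for odd $a$.

Positivity follows from the Schur product theorem. The first upper bound follows from the Schur test, since $\sum_lw_l\psi(t_{jl})=1$. Let $a$ be odd. For even $n$ we have $Q_n(a)=0$. For $n\ge3$, the Schur test applies with $\sum_lw_l\psi(t_{jl})t_{jl}^2=2/5$. For $n=1$, write $t\psi(t)=\frac65P_1(t)+\frac3{10}P_3(t)$. The spherical harmonics of degrees $1$ and $3$ are orthonormal for the quadrature. By the addition theorem, the nonzero eigenvalues of $Q_1$ are $2/5$ and $3/70$.
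\end{proof}

In this setting $\omega_1^2\ge\frac35(1-c)$. As $c\to1$, the iteration bound exceeds the isotropic one only by a factor $\sqrt{5/3}<1.3$, whatever the damping, the temperature and the coherence fraction. Theorem~\ref{th:sqrt} applies with $\beta=3/7$.

\subsection{Moving media}
A bulk velocity $\bm v(\bm x)$ shifts the profile to $\phi(\nu-\bm v\cdot\bm\Omega)$, with $\nu$ measured from the line center. This breaks the symmetry $\bm\Omega\mapsto-\bm\Omega$. For an even profile, however, $\chi$ is invariant under $(\bm\Omega,\nu)\mapsto(-\bm\Omega,-\nu)$. On a symmetric frequency grid we may use this map as the reversal. The complete redistribution kernel
\[
\psi(\bm\Omega\cdot\bm\Omega')\,\phi(\nu-\bm v\cdot\bm\Omega)\,\phi(\nu'-\bm v\cdot\bm\Omega')
\]
is positive semidefinite and even in each ray separately. Hence it has $g=0$ for every velocity field.

Coherent scattering behaves differently. Take two opposite streams with constant extinction, and a linear velocity law such that their comoving frequencies are $\xi=\nu\mp\tau$. We use \eqref{eq:IE} on the grid $\tau_i=i\Delta$, $\nu_j=j\Delta$, $|i|,|j|\le n$. Scattering replaces the two intensities with the same $(\tau,\xi)$ by $c$ times their mean, values off the grid being zero. We call this the \emph{expanding slab}. Its scattering is isotropic and coherent in the comoving frame.

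\begin{proposition}\label{prop:move}
Let $0<c<1$. If {\rm(H1)} holds and $0\le\Sigma\le c\,\Id$, then
\[
\|\res_{k+1}\|\le\Big(\frac c{2-c}\Big)^k\|\res_0\| .
\]
The expanding slab satisfies these hypotheses. For it, the supremum of $\|\res_k\|/\|\res_0\|$ over $n$, $\Delta$ and the initial residual is at least $(c/(2-c))^k$.
\end{proposition}
\begin{proof}
the computation \eqref{eq:compress}, with the contraction $(\Sigma/c)^{1/2}$, shows that $\Kt/c$ satisfies (H1). Thus $\|2\Kt-c\,\Id\|\le c$. The upper bound follows from \eqref{eq:KKt} with $q(\lambda)=((2\lambda-c)/(2-c))^k$. In the expanding slab, $\Sigma/c$ is a compression of an orthogonal projector, so the hypotheses hold.

For the lower bound, identify grid functions with step functions of $(\tau,\xi)$. As in the proof of Theorem~\ref{th:low}, for $\Delta\to0$ and $n\Delta\to\infty$ the discrete operators converge strongly to $K_\infty=c\,(\Id+X\partial_\tau-\partial_\xi)^{-1}P_+$. Its Fourier symbol $c\,((1-iy)\Id+i\eta X)^{-1}P_+$ is bounded and continuous. At $\eta=0$, the even unit vector $e_+$ is an eigenvector with eigenvalue $c/(1-iy)$. This is the function $\lambda(y)$ of Theorem~\ref{th:low} for $g=c$.

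Take $\widehat u(\eta,y)=(2\epsilon)^{-1/2}\mathbf 1_{|\eta|<\epsilon}\sqrt{\Pi(y)}\,e_+$, with $\omega_1=1-c$. As $\epsilon\to0$, the form $\|p(K_\infty)u\|^2$ converges to the positive definite form in \eqref{eq:BW}. Convergence of the Gram matrices gives the claim, because $\rho(c,c)=c/(2-c)$.
\end{proof}

A velocity gradient can thus raise the worst-case cost of isotropic coherent scattering from order $(1-c)^{-1/2}$ to order $(1-c)^{-1}$ iterations per digit.

\section{Conclusions}\label{sec:concl}
For dissipative, reciprocal discretizations with positive semidefinite scattering, the worst-case convergence factor of GMRES is determined by two local numbers, $c$ and $g$. The complex eigenvalues of $\Lambda\Sigma$ are confined to a disk that stays away from one when $g$ does. Together with non-normality, they cost a factor $(1-g)^{-1/2}$ in the worst-case iteration count as $c\to1$. No geometry or opacity distribution gives a larger convergence factor than the homogeneous two-stream slab.

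Kernels that are not positive semidefinite, such as strongly backscattering ones, are not covered. Schemes that violate discrete reciprocity are covered only in the limit described in Remark~\ref{rem:prac}. For partial redistribution in moving media, it remains to determine how large the velocity gradient must be before the square-root gain disappears.

\end{document}
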